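# A Dichotomy for Clustering with Relaxed Size Constraints in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning $n$ rational points into a given number of clusters whose sizes belong to a fixed set $\mathcal M$, minimizing the sum of the $p$-th powers of the $\ell_p$-distances between points and centroids. Goldwurm, Lin and Saccà proved it NP-hard in the Euclidean plane for $\mathcal M=\{2,3\}$ and asked which sets $\mathcal M$ make it hard. We answer this question for every non-empty $\mathcal M$, finite or infinite, every fixed integer $p\ge1$ and every fixed dimension $d\ge2$. The problem is solvable in polynomial time if $\mathcal M\subseteq\{1,2\}$. In all other cases it is strongly NP-hard, and it has no FPTAS unless P = NP. In these cases the Exponential Time Hypothesis (ETH) also excludes exact algorithms running in $2^{o(\sqrt n)}$ time, and Gap-ETH excludes $(1+\varepsilon)$-approximation in $2^{o(1/\varepsilon)}n^{O(1)}$ time.

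**Keywords:** geometric clustering; size constraints; complexity dichotomy; balanced $k$-Means; Max-Cut

## 1 Introduction

Clustering is a basic tool of data analysis, whose aim is to divide a collection of objects into homogeneous groups. In its geometric form the objects are points of $\mathbb R^d$, and a group is judged by the distances of its points from a centre.

The best known example is $k$-Means, where one minimizes the sum of squared Euclidean distances. It is NP-hard for $k=2$ in arbitrary dimension [2], and for arbitrary $k$ in the plane [11]. The planar $k$-Median problem is NP-hard as well, with either Euclidean or Manhattan distances [13]. Approximation schemes exist in fixed dimension. For the versions with a given set of candidate centres, their dependence on $1/\varepsilon$ must be exponential under Gap-ETH [5].

Many applications also restrict the sizes of the clusters. If an arbitrary list of sizes is prescribed, the problem is NP-hard already on the line [4]. If all clusters must be triples, $k$-Means is NP-hard in arbitrary dimension [17]. In *microaggregation*, each cluster must have at least $b$ points and the number of clusters is free. With squared Euclidean distances, this is NP-hard in the plane for $b=3$ [14] and for every $b\ge4$ [18].

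Goldwurm, Lin and Saccà [7] studied the *relaxed* constraint that each size belong to a set $\mathcal M$. They gave a polynomial algorithm on the line for the $\ell_1$ and $\ell_2$-norm. Their main theorem states that in the Euclidean plane the case $\mathcal M=\{2,3\}$ is strongly NP-hard and has no FPTAS unless P = NP. They also observed that $\{2\}$ and $\{1,2\}$ lead to matching problems, and posed the problem of determining all the hard sets. The journal version [8] adds $\{2,4\}$ with the $\ell_2$-norm and $\{2,3\}$ with the $\ell_1$-norm. To our knowledge, planar hardness has so far been proved only for particular families of sets $\mathcal M$ and for $p\le2$.

In this work we determine all the hard sets, for every $\ell_p$-norm with integer $p\ge 1$ and every dimension $d\ge2$ (Theorem 7). The problem is strongly NP-hard as soon as $\mathcal M$ contains an integer larger than 2, whatever its other elements are. In particular, partitioning a planar set into clusters of exactly $b$ points is hard for each $b\ge3$. For all these sets we also obtain lower bounds of $2^{\Omega(\sqrt n)}$ under ETH for exact solutions, and of $2^{\Omega(1/\varepsilon)}$ under Gap-ETH for approximate ones.

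As in [11,7], a Boolean value is represented by the two perfect matchings of an even cycle. Those reductions start from Planar 3-SAT and keep the cycles disjoint. Our cycles cross, and a slight shear of a crossing makes the two values interact. This encodes Max-Cut directly, in the bilinear form used by Alon and Naor [3]. Clusters of unwanted sizes are excluded by assigning prices to the points, an idea taken from the dual of the facility location relaxation of $k$-Median [10].

## 2 Problem definition

Throughout, $p$ and $d$ are fixed positive integers. A *cluster* of a finite set $X\subset\mathbb R^d$ is a non-empty subset of $X$, and a *clustering* is a partition of $X$ into clusters. The *weight* of a cluster $A$ is
$$W_p(A)=\min_{c\in\mathbb R^d}\sum_{a\in A}\|a-c\|_p^p ,$$
and the weight of a clustering is the sum of the weights of its clusters. The minimization separates over the $d$ coordinates.

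Let $\mathcal M$ be a fixed non-empty set of positive integers. An *$\mathcal M$-clustering* is a clustering all of whose sizes lie in $\mathcal M$. We use the terminology of [7], but we also allow $\mathcal M$ to be infinite.

**$\mathcal M$-RSC-$d$ Problem (with $\ell_p$-norm).**
Given a set $X\subset\mathbb Q^d$ of $n$ distinct points and an integer $k$ with $1<k<n$, find an $\mathcal M$-clustering of $X$ with $k$ clusters and minimum weight, or report that none exists.

In the decision version, a rational threshold $\lambda$ is also given, and one asks whether the minimum weight is at most $\lambda$.

We use two standard hypotheses on 3-CNF formulae with $t$ clauses. ETH implies that satisfiability cannot be decided in $2^{o(t)}$ time [9]. Gap-ETH [6,12] states that, for some $\xi_0>0$, satisfiable formulae cannot be distinguished in $2^{o(t)}$ time from those in which at most $(1-\xi_0)t$ clauses can be satisfied.

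## 3 Matching for clusters of size at most two

The tractable case was noted in [7, Sec. 5]. We include the argument for completeness.

**Proposition 1.** *If $\mathcal M\subseteq\{1,2\}$, then $\mathcal M$-RSC-$d$ with $\ell_p$-norm is solvable in polynomial time.*

*Proof.* A solution must consist of $n-k$ pairs and $2k-n$ singletons, so feasibility is easily checked. A singleton has weight 0, and a pair $\{a,a'\}$ has the rational weight $2^{1-p}\|a-a'\|_p^p$. Take the complete graph on $X$ with these weights, and add $2k-n$ vertices joined to all of $X$ by edges of weight 0. A minimum weight perfect matching, computable in polynomial time [15], gives an optimal solution. □

## 4 NP-hardness of RSC in the plane

In this section we fix an integer $b\ge3$. All constants depend only on $b$ and $p$.

We reduce from Max-Cut on graphs of maximum degree 3 without isolated vertices. Let $\mathrm{mc}(G)$ be the size of a maximum cut of $G$. There is an L-reduction from Max-3-SAT to this problem [16,1]. That is, a formula with $t$ clauses is mapped in polynomial time to such a graph $G$ with $\mathrm{mc}(G)=O(t)$. Moreover, any cut is mapped in polynomial time to a truth assignment whose distance from the optimum is at most a constant times that of the cut. Since $\mathrm{mc}(G)$ is at least half the number of edges, $G$ has $N=O(t)$ vertices. Hence, for these graphs:

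- **(C1)** Max-Cut is NP-hard, and under ETH it cannot be solved in $2^{o(N)}$ time.
- **(C2)** Under Gap-ETH there is $\xi>0$ such that a cut of size at least $\mathrm{mc}(G)-\xi N$ cannot be found in $2^{o(N)}$ time.

To treat all norms together, we set
$$\varphi(u,v)=|u|^p+|v|^p\quad(p\ge2),\qquad \varphi(u,v)=\max(|u|,|v|)\quad(p=1),$$
and work with the weight $W(A)=\min_c\sum_{a\in A}\varphi(a-c)$. For $p\ge2$ we have $W=W_p$. For $p=1$ we have $W(A)=W_1(\Psi A)$, where
$$\Psi(u,v)=\tfrac12(u+v,\;u-v),$$
so it will suffice to apply $\Psi$ to the final point set. In both cases $\varphi(x)\ge\|x\|_\infty^p$, and $\varphi$ is invariant under a change of sign of either coordinate.

The reduction has five phases. We first draw a rectangle for each vertex and each edge of $G$, and place points on the rectangles with multiplicities. Next we identify the most convenient clusters. We then separate the coincident points, and shear some crossings according to the incidences of $G$. Finally we determine the optimal clusterings.

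### 1) Embedding of $G$ into a planar grid

Let $G$ have vertices $1,\dots,N$ and edges $e_1,\dots,e_m$, so that $N/2\le m\le 3N/2$. The *loops* are the following boundaries of rectangles, oriented counterclockwise:
$$H_i=\partial\big([0,12N+12]\times[12i-3,12i+3]\big),\qquad i=1,\dots,m,$$
$$K_j=\partial\big([12j-3,12j+3]\times[0,12m+12]\big),\qquad j=1,\dots,N.$$
Two loops of the same family are disjoint, while $H_i$ and $K_j$ meet in the four *crossings* $(12j\pm3,\,12i\pm3)$.

A *site* is an integer point $(u,v)$ of a loop. It is a *hub* if $u+v$ is even, and a *link* otherwise. Two sites are *neighbours* if their Euclidean distance is 1.

Hubs and links alternate along each loop. All corners are links and all crossings are hubs. A hub that is not a crossing is called *plain*, and it has two opposite neighbours. Distinct parallel sides are at distance at least 6, which gives the following property.

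**(S)** A set of sites of $\ell_\infty$-diameter at most 1 is contained in one of these configurations:

- a plain hub with one neighbour;
- a crossing with two perpendicular neighbours;
- a corner with its two neighbours.

Let $X_0$ be the multiset with one point at each link, $b-1$ points at each plain hub, and $b-2$ points at each crossing. We regard these points as distinct objects, which will be moved slightly later on.

Let $k$ be the number of hubs and $k'$ the number of crossings. There are $k+k'$ links, so the number of points is
$$n=(b-1)(k-k')+(b-2)k'+(k+k')=bk=\Theta(N^2).$$

A *star* is a cluster formed by all the points of one hub and any subset of the neighbouring links. A star is *regular* if it contains exactly one link from each loop through its hub. Thus a regular star has one link at a plain hub and two perpendicular links at a crossing. In both cases its size is $b$.

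### 2) Weight of clusters

Suppose that each point $a$ has a *price* $\pi(a)$. The *profit* of a cluster $A$ is
$$P(A)=\sum_{a\in A}\pi(a)-W(A)=\max_c\sum_{a\in A}\big(\pi(a)-\varphi(a-c)\big).$$
We call $\pi(a)-\varphi(a-c)$ the *contribution* of $a$ at $c$. For any number $\beta$, a clustering $\mathcal A$ with $k$ clusters satisfies
$$W(\mathcal A)=\sum_a\pi(a)-k\beta+\sum_{A\in\mathcal A}\big(\beta-P(A)\big).\tag{1}$$
Only the last sum depends on $\mathcal A$.

**Lemma 2.** *There are a constant $\beta>0$ and prices in $(0,1]$, depending only on whether a point lies at a link, a plain hub or a crossing, such that every cluster $A$ of $X_0$ satisfies $P(A)\le\beta$. Equality holds for all regular stars. If equality holds, then $A$ is a regular star when $p\ge2$, and a star when $p=1$.*

*Proof.* First assume $p\ge2$, and let $q=1/(p-1)\le1$. For $i,j>0$, elementary calculus gives
$$w(i,j):=\min_t\big(i|t|^p+j|1-t|^p\big)=(i^{-q}+j^{-q})^{-1/q}.$$
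This function is symmetric, homogeneous of degree 1, and strictly increasing in each variable. As a minimum of linear functions, it is also concave and superadditive. Put
$$\alpha=w(1,1),\qquad \omega'=w(1,b-2),\qquad \omega=w(1,b-1),$$
so that $\alpha\le\omega'<\omega<1$. We claim that
$$2\omega-\omega'<1,\qquad \omega-\omega'<\alpha,\qquad w(b-1,b)\ge\omega+\omega'.\tag{2}$$

For the first inequality, write $1-w(1,j)=\psi(j^{-q})$, where $\psi(x)=1-(1+x)^{-1/q}$. The function $\psi$ is increasing and strictly concave, with $\psi(0)=0$. Since $(b-2)^{-q}\le2(b-1)^{-q}$, we get $1-\omega'<2(1-\omega)$. For the second, concavity gives $\omega-\omega'\le w(1,2)-w(1,1)<w(2,2)-w(1,1)=\alpha$. The third is superadditivity.

By (2) we have $2\omega-\omega'<\omega'+2\alpha\le2\omega'+\alpha$, and we can choose $y$ with
$$2\omega-\omega'<y<\min(1,\;2\omega'+\alpha).$$
In particular $y>\omega$. Set $\beta=2y-\alpha$ and give each link the price $y$. The points of a plain hub share equally the total price $y+\omega-\alpha$, and those of a crossing share equally the total price $2\omega-\alpha$. All prices lie in $(0,1)$. For a crossing with $b=3$ this follows from (2), because then $\alpha=\omega'$.

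Let $B$ consist of all the points at a non-empty set of sites of $\ell_\infty$-diameter at most 1. By (S), the following table lists all the possibilities.

| Sites of $B$ | $W(B)$ | $\beta-P(B)$ |
|---|---|---|
| link | $0$ | $y-\alpha$ |
| plain hub | $0$ | $y-\omega$ |
| crossing | $0$ | $2(y-\omega)$ |
| plain hub and link | $\omega$ | $0$ |
| crossing and link | $\omega'$ | $y-2\omega+\omega'$ |
| crossing and two perpendicular links | $2\omega$ | $0$ |
| two perpendicular neighbours of a crossing | $2\alpha$ | $\alpha$ |
| the two neighbours of a corner | $2(b-1)\alpha$ | $\alpha+2(b-1)\alpha-2\omega$ |
| corner and its two neighbours | $2w(b-1,b)$ | $2w(b-1,b)-2\omega+\alpha-y$ |

The two zeros in the last column correspond to the regular stars, and all its other entries are positive. In the eighth row this follows from $\omega<w(b-1,b-1)=(b-1)\alpha$. In the ninth row the entry is at least $2\omega'+\alpha-y$, by (2).

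Now let $A$ be any cluster, with an optimal centre $c$. Let $B$ be the set of all points of $X_0$ whose contribution at $c$ is non-negative. If $B$ is empty, then $P(A)<0$. Otherwise, since prices are smaller than 1, the sites of $B$ are at $\ell_\infty$-distance less than 1 from $c$. Hence $B$ appears in the table, and
$$P(A)\le\sum_{a\in B}\big(\pi(a)-\varphi(a-c)\big)\le P(B)\le\beta .$$

Suppose $P(A)=\beta$. Then $B$ is a regular star, $A\subseteq B$, and the points of $B\setminus A$ contribute 0. But no site of $B$ can contribute 0, since deleting it would leave a non-regular set in the table with profit at least $\beta$. Thus $A=B$.

Now assume $p=1$. Set $\beta=5/4$ and give each link the price 1. The points of a hub share equally the total price $5/4$, except that a crossing has price $3/4$ when $b=3$. Every point of a hub then has price less than 1.

Since $\varphi(u,v)=\frac12(|u+v|+|u-v|)$, an optimal centre is obtained from medians of the values $u+v$ and $u-v$. These medians can be taken to be integers. So we may assume that $c$ is an integer point or the centre of a unit square of the grid.

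If $c$ is an integer point, then the points located at $c$ contribute their prices, links at $\ell_\infty$-distance 1 contribute 0, and all other contributions are negative. Hence $P(A)\le\beta$. Equality requires that $c$ be a hub, that $A$ contain all its points, and that the other points of $A$ be links at $\ell_\infty$-distance 1. By parity these links are neighbours of $c$, so $A$ is a star.

If $c$ is the centre of a unit square, then all points except those at its four vertices have negative contribution. A link at a vertex contributes $1/2$. The points of $A$ at a hub contribute at most $1/4$ in total, with equality only if the whole hub lies in $A$. By (S) we get $P(A)\le5/4$, with equality only for a regular star at a crossing.

Finally, a regular star attains the profit $5/4$ with $c$ at its hub. The only exception is a crossing with $b=3$, where the centre of the unit square containing the star attains it. □

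We next show that profits are stable under small changes. A *perturbation* of $X_0$ places each point within $\ell_\infty$-distance $1/4$ of its site and gives it a price in $[0,2]$. A cluster is *wide* if its sites have $\ell_\infty$-diameter greater than $R=100b+5$.

**Lemma 3.** *In every perturbation, wide clusters have negative profit. Moreover, there is a constant $C$ such that, if two perturbations differ by at most $\theta$ in each coordinate and each price, then the two profits of any cluster that is not wide differ by at most $C\theta$.*

*Proof.* Fix a centre $c$. A point with positive contribution lies at $\ell_\infty$-distance less than 2 from $c$. Such points belong to at most 25 sites, so together they contribute at most $50b$. A wide cluster contains a point at distance more than $R/2-1/4>50b+2$ from $c$, and its contribution is below $-50b$. This proves the first claim.

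A cluster that is not wide has at most $b(R+1)^2$ points, and it has an optimal centre in its bounding box. The second claim follows because $\varphi$ is Lipschitz on bounded sets. □

Up to translation, the clusters of $X_0$ that are not wide range over a finite list independent of $G$. Hence there is a constant $\gamma_0\in(0,\beta]$ such that, in $X_0$,
$$P(A)<\beta\quad\Longrightarrow\quad P(A)\le\beta-\gamma_0.\tag{3}$$

### 3) Separation of coincident points

Let $T_\mu=\{-(\mu-1),-(\mu-3),\dots,\mu-1\}$. For a small $\delta>0$, move the $\mu$ points of each hub $h$ to
$$h+(\delta t,0),\qquad t\in T_\mu,$$
and call the resulting set $X_\delta$.

The regular stars of a given hub are images of each other under reflections in the axis-parallel lines through the hub. They therefore have the same weight. We change the prices of the points of each hub, by equal amounts, so that its regular stars again have profit exactly $\beta$. By Lemma 3, these changes are $O(\delta)$.

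We call a cluster *exceptional* if $p=1$, $b$ is even, and the cluster is a star of size $b-1$ or $b+1$. In all other cases there are no exceptional clusters.

**Lemma 4.** *There are a rational constant $\delta\in(0,\frac1{8b})$ and a constant $\gamma\in(0,\beta]$ such that, in $X_\delta$, regular stars and exceptional clusters have profit $\beta$, and all other clusters have profit at most $\beta-\gamma$.*

*Proof.* Choose $\delta$ so small that the new prices lie in $[0,2]$, and that every cluster with profit below $\beta$ in $X_0$ has profit at most $\beta-\gamma_0/2$ in $X_\delta$. This is possible by (3) and Lemma 3. By Lemma 2, it remains to consider the stars when $p=1$.

For a multiset $Z$ of reals, let $f(Z)=\min_c\sum_{z\in Z}|z-c|$. This equals the sum of the $\lfloor|Z|/2\rfloor$ largest elements minus the sum of the $\lfloor|Z|/2\rfloor$ smallest ones.

Let $\rho>0$, and let $Z$ have at most two positive and at most two negative elements, all of absolute value greater than $\rho(\mu-1)$. Let $e$ be the absolute difference between the numbers of its positive and negative elements. The description of $f$ gives
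$$f(\rho T_\mu\cup Z)=f(\rho T_\mu)+\sum_{z\in Z}|z|-g,\qquad
g=\begin{cases}
0 & e=0,\text{ or } e=1 \text{ and }\mu\text{ odd},\\
\rho & e=1 \text{ and }\mu\text{ even},\\
2\rho & e=2\text{ and }\mu\ge2,\\
\min_{z\in Z}|z| & e=2\text{ and }\mu=1.
\end{cases}\tag{4}$$

Put the hub at the origin and use the coordinates $(u+v,u-v)$. The weight $W$ is the average of the values of $f$ in the two coordinates. In each coordinate the hub gives the set $\delta T_\mu$. The horizontal neighbours become $\pm(1,1)$, and the vertical ones become $\pm(1,-1)$.

Links have price 1. By (4), the profit of a star is therefore a number depending only on its hub, plus a bonus. The bonus is:

- $0$, if the star has no link, two opposite links, or four links;
- $\delta$ for even $\mu$ and $0$ for odd $\mu$, if it has one or three links;
- $\delta$ for $\mu\ge2$ and $1/2$ for $\mu=1$, if it has two perpendicular links.

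Recall that $\mu=b-1$ at plain hubs and $\mu=b-2$ at crossings. If $b$ is odd, the regular stars have bonus at least $\delta$, and all other stars have bonus 0.

Let $b$ be even. At a plain hub all stars have bonus 0, and the non-regular ones are exceptional. At a crossing the regular and the exceptional stars have bonus $\delta$, and the others have bonus 0. The lemma follows with $\gamma=\min(\gamma_0/2,\delta)$. □

### 4) Definition of point set $X$

Fix a rational constant $\eta\in(0,1/8)$ such that
$$25\,C\eta<\gamma/b.\tag{5}$$
For each edge $e_i=\{j,j'\}$ with $j<j'$, set $J_{ij}=1$ and $J_{ij'}=-1$. All other entries of the matrix $J$ are 0.

Let $z_{ij}=(12j+3,\,12i-3)$, the crossing of the bottom side of $H_i$ with the right side of $K_j$. Whenever $J_{ij}\ne0$, apply the shear
$$z_{ij}+(u,v)\ \longmapsto\ z_{ij}+(u,\;v+J_{ij}\,\eta\,u)$$
to the points of the hub $z_{ij}$ and to its four links. The two vertical links do not move, and no point moves by more than $\eta$. The resulting set is $X$, and we keep the prices of $X_\delta$. The points of $X$ are distinct, and $X$ is a perturbation of $X_0$.

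A hub is *sensitive* if it is a sheared crossing $z$ or one of the two plain hubs $z\pm(2,0)$. Each loop contains at most 6 sensitive hubs, because $G$ has maximum degree 3. The regular stars of the other hubs are not affected by the shears.

Give a sign $\sigma_i\in\{\pm1\}$ to each $H_i$ and a sign $\tau_j\in\{\pm1\}$ to each $K_j$. Let every hub take, from each loop through it, the next link if the sign of that loop is $+1$ and the previous link if it is $-1$. This defines a clustering $\mathcal A(\sigma,\tau)$ of $X$ into $k$ regular stars.

**Lemma 5.** *There are a constant $\Delta>0$ and a number $\Lambda=O(N^2)$, independent of $\sigma$ and $\tau$, such that*
$$W(\mathcal A(\sigma,\tau))=\Lambda-\frac\Delta2\sum_{i,j}J_{ij}\sigma_i\tau_j .$$

*Proof.* At a hub that is not sensitive, the weight of the star does not depend on the signs. Consider a sheared crossing $z=z_{ij}$, and put it at the origin.

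The point reflection in $z$ maps the two stars at $\pm(2,0)$ for $\sigma_i=1$ to those for $\sigma_i=-1$. So their total weight does not depend on the signs either.

The star at $z$ consists of the points $\delta t\,(1,J_{ij}\eta)$ for $t\in T_{b-2}$, together with $\sigma_i(1,J_{ij}\eta)$ and $\tau_j(0,1)$. The point reflection changes the signs of $\sigma_i$ and $\tau_j$, and the reflection $v\mapsto-v$ changes those of $J_{ij}$ and $\tau_j$. Hence the weight depends only on the product $J_{ij}\sigma_i\tau_j=\pm1$. Its two values are
$$W_\pm=W\big(\{\delta t(1,\eta):t\in T_{b-2}\}\cup\{(1,\eta),\,(0,\pm1)\}\big).$$
It suffices to prove that $\Delta:=W_--W_+$ is positive.

Let $p\ge2$. The first coordinates are the same in the two cases. The second coordinates are $Q\cup\{\eta,1\}$ for $W_+$ and, after a change of sign, $Q\cup\{-\eta,1\}$ for $W_-$. Here $Q=\delta\eta T_{b-2}$ is symmetric about 0. For the second multiset, the convex function $c\mapsto\sum|v-c|^p$ has derivative $p(\eta^{p-1}-1)<0$ at 0. Its minimizer $c$ is therefore positive, and $|\eta-c|<|-\eta-c|$. Thus $W_+<W_-$.

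Let $p=1$. In the coordinates $(u+v,u-v)$, the hub gives $(1+\eta)\delta T_{b-2}$ and $(1-\eta)\delta T_{b-2}$, and the links are $(1+\eta,1-\eta)$ and $\pm(1,-1)$. Apply (4). For $W_+$ we have $e=2$ in the first coordinate and $e=0$ in the second, and for $W_-$ the reverse holds. All terms other than $g$ agree. Hence $\Delta=2\eta\delta$ if $b\ge4$, and $\Delta=\eta/2$ if $b=3$.

Finally, $\Lambda=O(k)=O(N^2)$ because regular stars have bounded weight. □

Let $\mathrm{cut}(\tau)$ be the number of edges whose endpoints have different signs. The edge $e_i=\{j,j'\}$, with $j<j'$, contributes $\sigma_i(\tau_j-\tau_{j'})$ to the sum in Lemma 5. Therefore
$$\min_\sigma W(\mathcal A(\sigma,\tau))=\Lambda-\Delta\,\mathrm{cut}(\tau).\tag{6}$$

### 5) Optimal clusterings

Call a clustering of $X$ *admissible* if it has exactly $k$ clusters and, in case $p=1$ and $b$ is even, none of them has size $b-1$. There is no other restriction on the sizes.

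**Proposition 6.** *From any admissible clustering $\mathcal A$ one can compute in polynomial time signs $\tau$ such that $W(\mathcal A)\ge\Lambda-\Delta\,\mathrm{cut}(\tau)$. Consequently, the minimum weight of an admissible clustering is $\Lambda-\Delta\,\mathrm{mc}(G)$, and it is attained by a clustering whose clusters all have size $b$.*

*Proof.* Put $\kappa=C\eta$. By Lemmas 3 and 4, the quantity $\beta-P(A)$ in $X$ is:

- zero, for a regular star whose hub is not sensitive;
- at most $\kappa$ in absolute value, for any other regular star and for an exceptional cluster;
- at least $\gamma-\kappa$, for every other cluster.

Let $\nu$ be the number of clusters of $\mathcal A$ that are not regular stars. We claim that at least $\nu/b$ of them are not exceptional. Indeed, the exceptional clusters of $\mathcal A$ have size $b+1$, and the average size is $b$. So their number is at most $b-1$ times the number of clusters of size less than $b$. The latter clusters are neither regular nor exceptional, which proves the claim. Thus the $\nu$ non-regular clusters contribute at least $\nu(\gamma/b-\kappa)$ to the last sum in (1).

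The $k-\nu$ regular stars of $\mathcal A$ have distinct hubs, so exactly $\nu$ hubs have no regular star in $\mathcal A$. Call a loop *broken* if it contains one of these hubs. At most $2\nu$ loops are broken.

On a loop that is not broken, every hub takes one of its two neighbours on that loop, and distinct hubs take distinct links. This is a perfect matching of an even cycle, so either all hubs take the next link or all take the previous one. Give the loop the corresponding sign, and give the sign $+1$ to all broken loops. This defines $\sigma$ and $\tau$.

A hub lying on no broken loop has the same star in $\mathcal A$ and in $\mathcal A(\sigma,\tau)$. Hence the contributions of the regular stars to (1), in these two clusterings, can differ only at sensitive hubs of broken loops. There are at most $12\nu$ such hubs, and at each of them the difference is at most $2\kappa$. By (1) and (5),
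$$W(\mathcal A)-W(\mathcal A(\sigma,\tau))\ \ge\ \nu\,(\gamma/b-\kappa)-24\,\nu\kappa\ \ge\ 0 .$$
Both statements now follow from (6). □

We can now state the main result.

**Theorem 7.** *Let $p\ge1$ and $d\ge2$ be integers, and let $\mathcal M$ be a non-empty set of positive integers, finite or infinite. If $\mathcal M\subseteq\{1,2\}$, then $\mathcal M$-RSC-$d$ with $\ell_p$-norm is solvable in polynomial time. Otherwise the following statements hold, even for distinct points with integer coordinates of absolute value $O(\sqrt n)$:*

*i) the problem and its decision version are strongly NP-hard, and there is no FPTAS unless P = NP;*

*ii) under ETH, the problem cannot be solved in $2^{o(\sqrt n)}$ time;*

*iii) under Gap-ETH, no algorithm computes, for every given $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution in $2^{o(1/\varepsilon)}n^{O(1)}$ time.*

*Proof.* The first case is Proposition 1. Otherwise, let $b$ be the least element of $\mathcal M$ that is at least 3, and construct $(X,k)$ from $G$ as above.

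If $b$ is even, then $b-1\ge3$, so $b-1\notin\mathcal M$. Hence every $\mathcal M$-clustering with $k$ clusters is admissible. Conversely, each $\mathcal A(\sigma,\tau)$ is an $\mathcal M$-clustering. By Proposition 6, the optimum is
$$\mathrm{opt}=\Lambda-\Delta\,\mathrm{mc}(G).$$

Apply $\Psi$ if $p=1$, multiply all coordinates by a constant common denominator, and append $d-2$ zero coordinates. This multiplies all weights by the same constant, which we absorb into $\Lambda$ and $\Delta$. The coordinates become integers of absolute value $O(N)=O(\sqrt n)$. By Proposition 6, an optimal solution yields a maximum cut in polynomial time. Since $n=\Theta(N^2)$, strong NP-hardness and *ii)* follow from (C1).

For the decision version, observe that $\Lambda$ and $\Delta$ are linear combinations of the weights of a constant number of fixed rational clusters, with known coefficients of size $O(n)$. These weights are rational if $p=1$. If $p\ge2$, they can be approximated in polynomial time to any inverse polynomial precision, by bisection in each coordinate. Given an integer $t$ with $1\le t\le m$, we can thus compute a rational $\lambda$, with constant denominator, such that
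$$\Lambda-\Delta t<\lambda<\Lambda-\Delta(t-1).$$
Then $\mathrm{opt}\le\lambda$ if and only if $\mathrm{mc}(G)\ge t$.

Finally, by Proposition 6, a solution of weight at most $(1+\varepsilon)\,\mathrm{opt}$ yields a cut $\tau$ with
$$\mathrm{mc}(G)-\mathrm{cut}(\tau)\le\varepsilon\,\mathrm{opt}/\Delta\le C'\varepsilon N^2$$
for a constant $C'$. Taking $\varepsilon=1/(2C'N^2)$ shows that an FPTAS would solve Max-Cut in polynomial time, which completes *i)*. Taking $\varepsilon=\xi/(C'N)$ and using (C2) proves *iii)*. □

The same instances cover two related problems. For $p=2$ and $\mathcal M=\{b,b+1,\dots\}$, the NP-hardness of the second one is due to [14,18].

**Corollary 8.** *For all integers $p\ge1$, $d\ge2$ and $b\ge3$, statements i)–iii) hold for the following problems:*

*a) finding an optimal partition into clusters of exactly $b$ points;*

*b) finding an optimal $\mathcal M$-clustering with an unrestricted number of clusters, for any fixed $\mathcal M$ with $\min\mathcal M=b$.*

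*Proof.* Case *a)* is Theorem 7 with $\mathcal M=\{b\}$. In case *b)*, an $\mathcal M$-clustering of $X$ has at most $k$ clusters. As long as it has fewer than $k$, some cluster has more than $b$ points, and we split off one of them as a singleton. This does not increase the weight and creates no cluster of size $b-1$. We obtain an admissible clustering, so the proof of Theorem 7 applies. □

## 5 Conclusions

We have classified the complexity of $\mathcal M$-RSC-$d$ for all sets $\mathcal M$, all integers $p\ge1$ and all dimensions $d\ge2$. Unless P = NP, the cases solvable by matching are the only polynomial ones. This settles the classification problem posed in [7].

Two natural questions are not answered here. The first concerns approximation: Theorem 7 bounds from below the running time of an approximation scheme, but does not decide for which sets $\mathcal M$ such a scheme exists in the plane. The second concerns non-integer exponents. In particular, the first inequality in (2) can fail for $1<p<2$, so that range would require a different crossing.
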